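\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}

\title{Eigencurve by One Induction: A Short Convergence Proof\\ for SGD on Quadratic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigencurve, introduced by Pan, Ye and Zhang, is a learning rate schedule built from the spectrum of the Hessian. Their main theorem bounds the final-iterate error of SGD on quadratic objectives, and yields the minimax rate when the spectrum is skewed. Its proof passes through a dozen lemmas. In this paper, we prove the theorem by a single induction on a scalar sequence. The induction controls the initial error and the noise together, and needs no products, exponentials or integrals. The assumptions, the schedule and the bias term are unchanged, while the constant in the variance term drops from $15$ to $1$. The proof also covers phases of non-integer or zero length.
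\end{abstract}

\section{Introduction}

Training a model usually means minimizing an expected loss $f(w)=\EE_\xi[f(w,\xi)]$ by stochastic gradient descent (SGD) and keeping the final iterate. The quality of that iterate depends on the learning rate schedule, even when $f$ is quadratic. In dimension $d$, with noise level $\sigma^2$ and horizon $T$, the minimax rate is of order $d\sigma^2/T$. Inverse time decay can miss this rate by a factor of the condition number, and step decay comes within a factor $\log T$ of it \citep{ge2019}.

\citet{pan2022} proposed \texttt{eigencurve}, a piecewise inverse time schedule with one phase for each dyadic range of Hessian eigenvalues. If the ranges contain $s_0,s_1,\dots$ eigenvalues, their Theorem~1 bounds the variance by $15(\sum_i\sqrt{s_i})^2\sigma^2/T$. This is of order $d\sigma^2/T$ when the $s_i$ decay geometrically. Their proof expands the final iterate as a sum of products, estimates the products by integrals in each phase, and telescopes the estimates across the phases. We show that this computation can be avoided. Our contributions are the following.

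\begin{enumerate}
\item We give a self-contained proof of the theorem by one induction (Lemma~\ref{lem:main}). The induction does not involve the phases. It uses only that the learning rate $\eta_t$ starts at the inverse of the largest eigenvalue and decreases, and that up to some time the increments of $1/\eta_t$ are at most the eigenvalue under consideration.
\item The proof replaces the constant $15$ by $1$, which is within a factor of two of the best possible. The power-law and worst-case corollaries improve accordingly.
\end{enumerate}

\paragraph{Problem Setup}
We work in the setting of \citet{pan2022}. Let
\[
f(w)=\EE_\xi[f(w,\xi)],\qquad f(w,\xi)=\tfrac12 w^\top H(\xi)w-b(\xi)^\top w,\qquad w\in\mathbb{R}^d .
\]
The Hessian $H=\EE_\xi[H(\xi)]$ is symmetric positive definite, with smallest eigenvalue $\mu$, largest eigenvalue $L$ and condition number $\kappa=L/\mu$. With $b=\EE_\xi[b(\xi)]$, the minimizer is $w_*=H^{-1}b$. Given $w_0$ and an integer $T\ge1$, SGD draws independent samples $\xi_t$ and computes
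\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta_t\bigl(H(\xi_t)w_t-b(\xi_t)\bigr),\qquad t=0,1,\dots,T .
\end{equation}
The noise $n_t=Hw_t-b-(H(\xi_t)w_t-b(\xi_t))$ satisfies $\EE[n_t\mid w_t]=0$, since $\xi_t$ is independent of $w_t$. The assumption on its size is
\begin{equation}\label{eq:noise}
\EE[n_tn_t^\top]\preceq\sigma^2H .
\end{equation}

\paragraph{Related Work}
Final-iterate bounds for step decay were proved by \citet{ge2019} and made instance-dependent by \citet{wu2022}. More recent work treats other schedules, such as power decay and warmup-stable-decay, under power-law assumptions \citep{li2026,colomban2026}. \citet{meterez2025} simplify the analysis of constant learning rates. The only proof of the \texttt{eigencurve} theorem that we know is the original one, and Table~\ref{tab:compare} compares it with ours.

We keep two ideas from that proof. One is to study each eigendirection separately, as \citet{ge2019} also do. The other is to bound the variance in a direction by the learning rate at the end of that direction's own phase, and to observe that later steps preserve the bound \citep[Lemmas~10 and~11]{pan2022}.

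Bounding a stochastic approximation recursion by induction is a classical method \citep{chung1954,nemirovski2009}. So is the principle that the mean squared error tracks a slowly varying step size; see, for example, Assumption~A2 and Theorem~1 of \citet{kaledin2020}. The closest general tool is the generalized Chung's lemma of \citet[Theorem~2.1 and Lemma~2.5]{jiang2024}. They also prove a bound on an initial time interval and then extend it to the horizon, with the initial error multiplied by a product of contraction factors. Lemma~\ref{lem:main} belongs to this family, and we claim no novelty for the method. What we add is a closed-form induction hypothesis that covers both time intervals and both error terms, together with the observation that it yields the whole \texttt{eigencurve} theorem. Our proofs do not invoke any of these earlier results.

\begin{table}[t]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to \citet{pan2022}.}
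\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{pan2022} & This paper\\
\midrule
Reduction to scalars & unrolled matrix products (Lemmas 4--6) & one-step recursion\\
Noise up to a direction's phase & integrals, telescoping (Lemmas 7--9, 11) & one induction\\
Noise after that phase & separate induction (Lemmas 10, 12) & the same induction\\
Initial error & exponential estimates (Lemmas 13, 14) & the same induction\\
\midrule
Variance constant & $15$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Paper organization:}
Section~\ref{sec:motivation} explains the idea in one dimension. Section~\ref{sec:theory} defines the schedule and states the results. Section~\ref{sec:discussion} comments on their sharpness and scope, and Section~\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:recursion} and~\ref{app:theorems}.

\section{Motivation}\label{sec:motivation}

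We start from the standard recursion for the error in one eigendirection. For diagonal $H$, it is Eqn.~(2.1) of \citet{pan2022}.

\begin{proposition}\label{prop:recursion}
Assume \eqref{eq:noise}. For a unit eigenvector $u$ of $H$ with eigenvalue $\lambda$, let $e_t=\lambda\,\EE[(u^\top(w_t-w_*))^2]$. Then
\begin{equation}\label{eq:recursion}
e_{t+1}\le(1-\lambda\eta_t)^2e_t+\lambda^2\eta_t^2\sigma^2 ,
\end{equation}
with equality if \eqref{eq:noise} is an equality. The sum of $e_t$ over an orthonormal eigenbasis is $2\,\EE[f(w_t)-f(w_*)]$.
\end{proposition}

The proof is in Appendix~\ref{app:recursion}.

\begin{remark}\label{rem:exact}
Suppose that $\eta_t=1/(\lambda(t+1))$, so that $1/\eta_t$ grows by exactly $\lambda$ per step. With equality in \eqref{eq:recursion}, the solution is $e_{t+1}=\sigma^2/(t+1)=\lambda\sigma^2\eta_t$.
\end{remark}

\paragraph{Main Intuition}
Remark~\ref{rem:exact} suggests comparing the error directly with the learning rate. Multiplication by $\eta_t\eta_{t-1}$ shows that
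\begin{equation}\label{eq:key}
\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\lambda
\quad\Longleftrightarrow\quad
(1-\lambda\eta_t)\,\eta_{t-1}\le\eta_t .
\end{equation}
So while $1/\eta_t$ grows by at most $\lambda$ per step, a factor $1-\lambda\eta_t$ converts the old learning rate into the new one. The recursion \eqref{eq:recursion} supplies two such factors. For the initial error we use both in this way, and get a term proportional to $\eta_t^2$. For the noise we use one in this way, and the other makes room for the fresh noise. This gives the term $\lambda\sigma^2\eta_t$. When $1/\eta_t$ starts to grow faster, we hold the bound constant.

\section{Eigenvalue Dependent Step Scheduling}\label{sec:theory}

We now recall the schedule of \citet{pan2022}. Fix an integer $I\ge1$ with $2^I\ge\kappa$. For $0\le i<I$, let $s_i$ count the eigenvalues of $H$, with multiplicity, in $[2^i\mu,2^{i+1}\mu)$, where the last range also includes its right endpoint.\footnote{\citet{pan2022} write $I_{\max}=\log_2\kappa$ and leave rounding and endpoints implicit. Our convention counts every eigenvalue, including $L$, exactly once. As in their proof, the updates are indexed by $t=0,\dots,T$, and $\eta_T$ is given by the formula for the last phase.} Note that $s_0\ge1$. The phase lengths and phase endpoints are
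\begin{equation}\label{eq:delta}
\Delta_i=\frac{\sqrt{s_{i-1}}}{S}\,T,\qquad t_i=\Delta_1+\dots+\Delta_i\qquad(1\le i\le I),\qquad\text{where }S=\sum_{i=0}^{I-1}\sqrt{s_i}.
\end{equation}
We set $t_0=0$, and we have $t_I=T$. The learning rates are $\eta_t=1/a(t)$ for $t=0,\dots,T$, where
\begin{equation}\label{eq:schedule}
a(t)=L+\mu\sum_{j=1}^{i-1}2^{j-1}\Delta_j+2^{i-1}\mu\,(t-t_{i-1})\qquad\text{for }t\in[t_{i-1},t_i].
\end{equation}
In words, $a$ is the continuous function on $[0,T]$ that starts at $L$ and has slope $2^{i-1}\mu$ in phase $i$. The $\Delta_i$ need not be integers, and those with $s_{i-1}=0$ vanish.

\subsection{Theoretical Analysis}

The following lemma makes the intuition of Section~\ref{sec:motivation} precise. It holds for general decreasing schedules.

\begin{lemma}\label{lem:main}
Let $0<\lambda\le L$ and $1/L=\eta_0\ge\eta_1\ge\dots\ge\eta_T>0$. Let $m\in\{0,\dots,T\}$ be such that $1/\eta_t-1/\eta_{t-1}\le\lambda$ for $1\le t\le m$. Then every nonnegative sequence that obeys \eqref{eq:recursion} for $0\le t\le T$ satisfies
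\[
e_{T+1}\le L^2\eta_m^2\,e_0+\lambda\sigma^2\eta_m .
\]
\end{lemma}

We apply it to each eigenvalue, taking for $m$ the end of the corresponding phase, and add up the bounds.

\begin{theorem}\label{thm:main}
Let $f$ be quadratic and assume \eqref{eq:noise}. With the schedule \eqref{eq:delta}--\eqref{eq:schedule}, the output of \eqref{eq:sgd} satisfies
\[
\EE[f(w_{T+1})-f(w_*)]\le
\bigl(f(w_0)-f(w_*)\bigr)\cdot\frac{\kappa^2\bigl(\sum_{i=0}^{I-1}\sqrt{s_i}\bigr)^2}{s_0T^2}
+\frac{\bigl(\sum_{i=0}^{I-1}\sqrt{s_i}\bigr)^2}{T}\cdot\sigma^2 .
\]
\end{theorem}

This is Theorem~1 of \citet{pan2022} without the factor $15$ in the last term. The lemma and the theorem are proved in Appendices~\ref{app:lemma} and~\ref{app:main}. The two corollaries of that paper follow in turn (Appendix~\ref{app:corollaries}). The first gives the minimax rate for skewed spectra.

\begin{corollary}\label{cor:power}
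In the setting of Theorem~\ref{thm:main}, suppose that $s_i\le2^{(1-\alpha)i}s_0$ for all $i$ and some $\alpha>1$. This holds under the power law of \citet{pan2022}, in which $s_i/d$ is the mass of the $i$-th range under the density on $[\mu,L]$ proportional to $\lambda^{-\alpha}$. Then, with $C(\alpha)=(1-2^{(1-\alpha)/2})^{-2}$,
\[
\EE[f(w_{T+1})-f(w_*)]\le C(\alpha)\left(\bigl(f(w_0)-f(w_*)\bigr)\frac{\kappa^2}{T^2}+\frac{d\sigma^2}{T}\right).
\]
\end{corollary}

The second covers the worst case. Recall that we may take $I=\max(1,\lceil\log_2\kappa\rceil)$.

\begin{corollary}\label{cor:worst}
The variance term in Theorem~\ref{thm:main} is at most $Id\sigma^2/T$. It equals this value exactly when all the $s_i$ are equal, and in that case
\[
\EE[f(w_{T+1})-f(w_*)]\le\bigl(f(w_0)-f(w_*)\bigr)\frac{\kappa^2I^2}{T^2}+\frac{Id\sigma^2}{T}.
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

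\paragraph{Size of the Constant}
The original constant is an upper bound for $2\exp(2)$. The factor $\exp(2)$ comes from shifting an index inside an exponential, and the factor $2$ from bounding an integral. Neither step occurs here. To see how much room remains, take $\kappa=1$, $w_0=w_*$ and equality in \eqref{eq:noise}. Then $\eta_t=1/(\mu(t+1))$, and Remark~\ref{rem:exact} shows that the expected excess loss is exactly $d\sigma^2/(2(T+1))$. Theorem~\ref{thm:main} gives $d\sigma^2/T$, so its variance constant cannot be lowered below $1/2$.

\paragraph{Other Phase Lengths}
The proof uses the allocation \eqref{eq:delta} only in its last line. The preceding bound \eqref{eq:general} holds for all nonnegative phase lengths that sum to $T$ and give positive time to each nonempty range. By the Cauchy--Schwarz inequality, the square-root allocation minimizes its variance term.

\paragraph{Scope}
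\citet[Theorem~4]{pan2022} also prove a lower bound for step decay. That is a separate statement about a different schedule, and we neither use nor reprove it.

\section{Conclusion}\label{sec:conclusion}

The guarantee for \texttt{eigencurve} rests on one property of the schedule: for each eigenvalue $\lambda$, the inverse learning rate has slope at most $\lambda$ until the phase of $\lambda$ ends. One induction turns this property into both the bias bound and the variance bound. It recovers the theorem of \citet{pan2022} in full, with a smaller constant.

\appendix

\section{Proof of Section~\ref{sec:motivation}}\label{app:recursion}

\begin{proof}[Proof of Proposition~\ref{prop:recursion}]
Let $x_t=u^\top(w_t-w_*)$. Since $b=Hw_*$, the update \eqref{eq:sgd} gives
\[
x_{t+1}=(1-\lambda\eta_t)\,x_t+\eta_t\,u^\top n_t .
\]
Square this, take expectations and multiply by $\lambda$. The cross term vanishes because $\EE[n_t\mid w_t]=0$, and $\EE[(u^\top n_t)^2]\le\sigma^2\lambda$ by \eqref{eq:noise}. This gives \eqref{eq:recursion} and its equality case. The last claim is the identity $2(f(w)-f(w_*))=(w-w_*)^\top H(w-w_*)$, written in an orthonormal eigenbasis.
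\end{proof}

\section{Proof of Theorems}\label{app:theorems}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
Put $q_t=1-\lambda\eta_t\in[0,1]$ and $g_t=\eta_{\min(t,m)}\ge\eta_t$. For $1\le t\le T$ we have $q_tg_{t-1}\le g_t$. Indeed, this is \eqref{eq:key} when $t\le m$, and $g_{t-1}=g_t$ when $t>m$. We show by induction that
\[
e_{t+1}\le L^2g_t^2\,e_0+\lambda\sigma^2g_t\qquad(0\le t\le T).
\]
For $t=0$ this follows from \eqref{eq:recursion}, because $q_0\le1=Lg_0$ and $\lambda\eta_0\le1$. For $t\ge1$, \eqref{eq:recursion} and the induction hypothesis give
\begin{align*}
e_{t+1}
&\le L^2(q_tg_{t-1})^2e_0+\lambda\sigma^2\bigl(q_t\cdot q_tg_{t-1}+\lambda\eta_t\cdot\eta_t\bigr)\\
&\le L^2g_t^2\,e_0+\lambda\sigma^2(q_t+\lambda\eta_t)\,g_t
\;=\;L^2g_t^2\,e_0+\lambda\sigma^2g_t .
\end{align*}
The case $t=T$ is the lemma, since $g_T=\eta_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

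\begin{proof}
Let $\lambda$ be an eigenvalue counted by $s_{i-1}$, so that $2^{i-1}\mu\le\lambda\le2^i\mu$. The function $a$ is increasing with $a(0)=L$, and its slope on $[0,t_i]$ is at most $2^{i-1}\mu\le\lambda$. Hence Lemma~\ref{lem:main} applies with $m=\lfloor t_i\rfloor$. The same slope bound gives $a(t_i)-a(m)\le\lambda\le L$, so
\[
\frac1{\eta_m}\ge a(t_i)-L=\mu\sum_{j=1}^{i}2^{j-1}\Delta_j\ge\max\Bigl(\mu\Delta_1,\ \frac{\lambda\Delta_i}{2}\Bigr),
\]
where we kept only the first or only the last term of the sum. The lemma therefore gives
\[
e_{T+1}\le\frac{\kappa^2}{\Delta_1^2}\,e_0+\frac{2\sigma^2}{\Delta_i}.
\]
Sum over an orthonormal eigenbasis and divide by $2$. By Proposition~\ref{prop:recursion},
\begin{equation}\label{eq:general}
\EE[f(w_{T+1})-f(w_*)]\le\frac{\kappa^2}{\Delta_1^2}\bigl(f(w_0)-f(w_*)\bigr)+\sigma^2\sum_{i:\,s_{i-1}>0}\frac{s_{i-1}}{\Delta_i}.
\end{equation}
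By \eqref{eq:delta}, $\Delta_1^2=s_0T^2/S^2$ and the last sum equals $S^2/T$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:power} and~\ref{cor:worst}}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Summing a geometric series gives $S^2\le C(\alpha)s_0\le C(\alpha)d$, and we substitute this into Theorem~\ref{thm:main}. It remains to check the hypothesis under the power law. If $\kappa<2$, only $s_0$ is nonzero. Otherwise $[\mu,2\mu]\subseteq[\mu,L]$, and with $Z=\int_\mu^L\lambda^{-\alpha}\,\mathrm{d}\lambda$ we have
\[
s_i\le\frac dZ\int_{2^i\mu}^{2^{i+1}\mu}\lambda^{-\alpha}\,\mathrm{d}\lambda
=2^{(1-\alpha)i}\,\frac dZ\int_{\mu}^{2\mu}\lambda^{-\alpha}\,\mathrm{d}\lambda
=2^{(1-\alpha)i}s_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The Cauchy--Schwarz inequality gives $S^2\le I\sum_is_i=Id$, with equality exactly when every $s_i$ equals $d/I$. In that case $S^2/s_0=I^2$. Now apply Theorem~\ref{thm:main}.
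\end{proof}

\end{document}
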